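# The Maximum Intersection of Several $q$-ary Hamming Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum size $N_t^q(s,d)$ of the intersection of $s\ge3$ Hamming balls of radius $t$ in $\mathbb Z_q^n$, $q\ge3$, whose centers have minimum distance at least $d\ge2$. Junnila, Laihonen, Lehtilä and Padavu Devaraj determined it for $s=3$, fixed $t$ and sufficiently large $n$, except when $q=6$ and $d$ is odd. For three balls, we express it for every $n\ge d$, $t$ and $q$ as the largest of at most $\lfloor d/2\rfloor+1$ explicit numbers. For $n$ above an explicit threshold that is linear in $t$, we settle the case $q=6$, and we find the maximum and the unique optimal configuration for all $s\ge4$ such that $d$ is even or $s\le q$. In the remaining case, where $d$ is odd and $s>q$, we find the second asymptotic term, whose coefficient is given by a finite extremal problem. For $s=(q-1)^2+1$ and odd $d\ge2q-1$, this coefficient determines the maximum number of mutually orthogonal Latin squares of order $q-1$. Above the threshold, we also solve the ternary case for $d\ge2s-5$, and hence the case of four balls for all $q\ge3$.

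## I. Introduction

This paper asks how $s$ words that are far from each other should be placed so that the Hamming balls around them share as many words as possible. The question comes from Levenshtein's sequence reconstruction problem [2]. If a decoder receives more distinct noisy copies of a codeword than the largest such intersection contains, then at most $s-1$ codewords are consistent with them.

We first fix the notation. The support and the weight of $\mathbf x\in\mathbb Z_q^n$ are $\operatorname{supp}(\mathbf x)$ and $w(\mathbf x)$. Let $a(\mathbf x,\mathbf y)=|\operatorname{supp}(\mathbf x)\cap\operatorname{supp}(\mathbf y)|$, and let $b(\mathbf x,\mathbf y)$ count the coordinates in which $\mathbf x$ and $\mathbf y$ have the same non-zero symbol. The Hamming distance satisfies
$$d(\mathbf x,\mathbf y)=w(\mathbf x)+w(\mathbf y)-a(\mathbf x,\mathbf y)-b(\mathbf x,\mathbf y).\tag{1}$$
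The ball $B_t(\mathbf x)$ has size $V_q(n,t)=\sum_{i=0}^t\binom ni(q-1)^i$, which is $0$ for $t<0$. For $S=\{\mathbf c^1,\dots,\mathbf c^s\}$ and $T=(t_1,\dots,t_s)$, put $I_T(S)=\bigcap_iB_{t_i}(\mathbf c^i)$, and write $I_t(S)$ if all the radii equal $t$. As in [1], let
$$N_t^q(s,d)=\max\{|I_t(S)| : S\subseteq\mathbb Z_q^n,\ |S|=s,\ d_{\min}(S)\ge d\}.$$
A set attaining the maximum is *extremal*. Two sets are *equivalent* if an isometry of $\mathbb Z_q^n$ maps one onto the other, and uniqueness is always meant up to equivalence.

Let $d_M(\mathbf v,S)=\max_id(\mathbf v,\mathbf c^i)$. Its minimum over $\mathbf v$ is the *radius* of $S$, and the words attaining the minimum are *central*. Throughout the paper,
$$q\ge3,\quad s\ge3,\quad d\ge2,\qquad k=q-1,\quad r=\lceil d/2\rceil,\quad m=t-r\ge0.$$
Nothing is lost by the last assumption, since the triangle inequality shows that the radius of $S$ is at least $r$. The following example shows that the best placement depends on the length.

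**Example 1.** Let $q=4$, $t=4$ and $n\ge5$. Append zeros to the words of $S=\{000,110,220\}$ and $S'=\{100,010,001\}$. All pairwise distances equal $2$ in both sets. Equation (5) below gives
$$|I_4(S)|-|I_4(S')|=9\binom{n-3}{2}(10-n).$$
Thus $S$ is better for $n\le9$, and $S'$ is better for $n\ge11$.

### A. Related Work

The following is known about the maximum intersection.

- Levenshtein [2] solved the case of two balls.
- Yaakobi and Bruck [3] solved the case of three binary balls. Vu, Wang and Vu [4] found its exponential growth rate when $t$ and $d$ are linear in $n$.
- Junnila, Laihonen and Lehtilä [5] treated more than three binary balls for odd $d$ and large $n$. Their optimal centers have disjoint supports. In [6] and [7], they studied the list size obtained from $V_q(n,m)+1$ outputs, for $q=2$ and for larger $q$, respectively.
- The closest work is that of Junnila, Laihonen, Lehtilä and Padavu Devaraj [1]. They gave a formula for $|I_T(S)|$. They also found the extremal triples for fixed $q\ge3$, $t$ and $d$ and all $n$ beyond an unspecified threshold, unless $q=6$ and $d$ is odd [1, Theorems 25 and 26]. They asked for the missing case $q=6$ and for a description of the extremal sets when $s>3$.

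The method of [1] is to count central words. Section III builds on it, and on the suggestion in [1] that the next layer of words should decide the case $q=6$.

### B. Structure of the Paper

Section II concerns three balls. We show that an equidistant triple is optimal for all lengths and radii, which gives a formula for $N_t^q(3,d)$ whenever $n\ge d$ (Theorem 3). We then identify the best triple in a range of short lengths (Theorem 4).

In Section III, the number of balls is arbitrary and $n$ is at least one of the thresholds
$$n_j=(qD)^{6j+9}(m+1),\qquad\text{where } D=d\binom s2+1.$$
In particular, $t$ may grow linearly with $n$. With $\tau=\lceil(s-1)/k\rceil$, the results are as follows.

| Parameters | Length | Result |
|---|---|---|
| $d$ even | $n\ge n_0$ | exact value and unique extremal set (Theorem 6) |
| $d$ odd, $4\le s\le q$ | $n\ge n_0$ | exact value and unique extremal set (Theorem 10) |
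| $d$ odd, $s=3$, $q=6$, $t>r$ | $n\ge n_1$ | unique extremal set, which changes between $d=9$ and $d=11$ (Theorem 11) |
| $d$ odd, $s>q$ | $n\ge n_{\tau-1}$ | second asymptotic term (Theorem 13, Corollary 14) |
| $d$ odd, $s>q=3$, and $d\ge2s-5$ or $d+1$ divides $s-1$ | $n\ge n_{\tau-1}$ | an explicit extremal set (Theorem 15) |

Section IV states what remains open.

## II. The Exact Maximum for Three Balls

We first give three operations on the centers that never shrink the intersection, and then apply them to triples.

### A. Operations That Do Not Decrease the Intersection

A coordinate is *constant* if all the words of $S$ agree in it, and *active* otherwise. It is *private* to $\mathbf c^i$ if the other words agree in it and $\mathbf c^i$ differs from them. It is *rainbow* if its $s$ symbols are distinct.

Let $z_1,\dots,z_s$ be variables, $Z=\prod_iz_i$ and $\Pi=\prod_i(1-z_i)$. Square brackets denote the extraction of a coefficient. Since distances add over the coordinates,
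$$|I_T(S)|=[z_1^{t_1}\cdots z_s^{t_s}]\ \frac1\Pi\prod_{h=1}^nW_h,\qquad W_h=\sum_{\alpha\in\mathbb Z_q}\ \prod_{i:\,c^i_h\ne\alpha}z_i.\tag{2}$$
This is the generating function form of [1, Theorem 3].

**Lemma 2.** *For any $T$, none of the following operations on the list $\mathbf c^1,\dots,\mathbf c^s$ decreases $|I_T(S)|$:*

1. *replacing a coordinate by a constant one;*
2. *for $s=3$, replacing a rainbow coordinate by a private one;*
3. *folding, that is, replacing a coordinate private to $\mathbf c^i$ and a coordinate private to $\mathbf c^j$, $j\ne i$, by a constant coordinate and a coordinate in which $\mathbf c^i$ has $1$, $\mathbf c^j$ has $2$ and the other words have $0$.*

*Proof.* For the first operation, fix a word outside the coordinate in question, and let $t_i'$ be $t_i$ minus its distance to $\mathbf c^i$ there. If $\min_it_i'<0$, it has no extension in the intersection before or after the operation. If $\min_it_i'>0$, it has $q$ extensions in both cases. If $\min_it_i'=0$, it has at most one extension before and exactly one after.

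For folding, assume $(i,j)=(1,2)$ and put $y=z_3\cdots z_s$. The old coordinates contribute $P_1P_2$ to (2), and the new ones contribute $RC$, where
$$\begin{aligned}P_1&=z_1+z_2y+(q-2)Z,&P_2&=z_2+z_1y+(q-2)Z,\\R&=z_1z_2+z_1y+z_2y+(q-3)Z,&C&=1+kZ.\end{aligned}\tag{3}$$
Comparing the powers of $y$ shows that
$$RC-P_1P_2=y(1-z_1)(1-z_2)\bigl(z_1+z_2+(q-2)z_1z_2+z_1z_2(1-y)\bigr).$$
The series $(1-y)/\prod_{i\ge3}(1-z_i)$ is the sum of the monomials in $z_3,\dots,z_s$ that are not divisible by $y$. Hence $(RC-P_1P_2)/\Pi$ has nonnegative coefficients, as required.

For $s=3$, the polynomial of a rainbow coordinate is $R$. The claim for the second operation now follows from $P_1-R=z_1(1-z_2)(1-z_3)$. ∎

### B. The Maximum for All Lengths and Radii

Let $s=3$, and define $P_3$ symmetrically to $P_1$ and $P_2$. Call $p$ *admissible* if $p\equiv d\pmod2$ and $\max\{0,3d-2n\}\le p\le d$. For such $p$, let $E_p$ be the triple with $p$ rainbow coordinates, $\ell=(d-p)/2$ coordinates private to each word, and no other active coordinates. In the notation of [1], this is $S_d^A$ with $A=(d+p)/2$. By (2),
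$$F_p:=|I_t(E_p)|=[Z^t]\ \frac{(P_1P_2P_3)^\ell R^pC^{\,n-3\ell-p}}{\Pi}.\tag{4}$$

The following theorem shows that these are the only triples that need to be considered.

**Theorem 3.** *Let $n\ge d$, and let $T=(t_1,t_2,t_3)$ be arbitrary. Among the triples in $\mathbb Z_q^n$ with minimum distance at least $d$, the maximum of $|I_T(S)|$ is attained by some $E_p$. In particular,*
$$N_t^q(3,d)=\max\{F_p : p\text{ is admissible}\}.$$

*Proof.* Among the maximizing triples, choose one with the smallest sum of pairwise distances. Let it have $p$ rainbow coordinates and $p_i$ coordinates private to $\mathbf c^i$, where $p_1\ge p_2\ge p_3$. Then $d(\mathbf c^i,\mathbf c^j)=p_i+p_j+p$, and $d(\mathbf c^1,\mathbf c^2)$ is the largest distance. Suppose that it exceeds $d$.

If $p\ge1$, replace a rainbow coordinate by one private to $\mathbf c^3$. If $p=0$, then $p_1\ge p_2\ge1$ because $\mathbf c^2\ne\mathbf c^3$, and we fold a coordinate private to $\mathbf c^1$ with one private to $\mathbf c^2$. Either operation lowers $d(\mathbf c^1,\mathbf c^2)$ by one and preserves the other two distances. By Lemma 2, this contradicts the choice of the triple.

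Hence all three distances equal $d$, and $p_1=p_2=p_3=(d-p)/2$. ∎

For large $n$, the best value of $p$ is $0$, $1$ or $3$ by [1]. The next theorem shows that for lengths up to roughly $(q-3/2)t$, the opposite end of the range is best.

**Theorem 4.** *If $3d/2\le t<n\le t+(q-\frac52)(t-\frac{3d}2)$, then*
$$N_t^q(3,d)=F_d=\sum_{j_0+j_1+j_2+j_3=d}\binom d{j_0,j_1,j_2,j_3}(q-3)^{j_0}\,V_q\bigl(n-d,\ t-d+\min\{j_1,j_2,j_3\}\bigr).$$
*If also $q\ge4$, then $F_p$ is strictly increasing in $p$.*

*Proof.* Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of $u_i=1/z_i-1$, and put $\rho=q+\sigma_1$. Then $R=Z\rho$, $P_1=Z(\rho+u_2u_3)$, $C=Z(\rho+\sigma_2+\sigma_3)$ and $\Pi=Z\sigma_3$. Consequently $P_1P_2P_3=Z^3(\rho^3+\rho^2\sigma_2+\rho\sigma_1\sigma_3+\sigma_3^2)$, and
$$R^2C-P_1P_2P_3=Z^3\sigma_3(q\rho-\sigma_3)=Z\,\Pi\,(qR-\Pi).$$
For admissible $p\le d-2$, put $\nu=3\ell+p\le3d/2$ and $G=(P_1P_2P_3)^{\ell-1}R^p$. Expanding $qR-\Pi$, we obtain from (4) that
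$$F_{p+2}-F_p=[Z^{t-1}]\Bigl(-1+\sum_iz_i+k\sum_{i<j}z_iz_j+(q^2-3q+1)Z\Bigr)GC^{\,n-\nu}.\tag{5}$$
This identity does not use the hypothesis on $n$ and $t$.

The polynomial $G$ has nonnegative coefficients and degree at most $\nu-3$ in each variable. Put $\beta_i=\binom{n-\nu}ik^i$. Discarding the two middle sums in (5) gives
$$F_{p+2}-F_p\ge\sum_{j=0}^{\nu-3}\bigl([Z^j]G\bigr)\bigl((q^2-3q+1)\beta_{t-2-j}-\beta_{t-1-j}\bigr).$$
For $i=t-1-j$, we have $i\ge t+2-3d/2$ and $n-\nu-i+1\le n-t-1$. Therefore
$$\beta_i=\frac{k(n-\nu-i+1)}i\,\beta_{i-1}\le k\bigl(q-\tfrac52\bigr)\beta_{i-1}\le(q^2-3q+1)\beta_{i-1},$$
and the first inequality is strict if $\beta_{i-1}>0$. Thus $F_{p+2}\ge F_p$. If $q\ge4$, the term $j=\nu-3$ is positive, since $[Z^{\nu-3}]G=(q-2)^{3\ell-3}(q-3)^p>0$ and $0\le t+1-\nu\le n-\nu$.

Theorem 3 now gives $N_t^q(3,d)=F_d$. The sum for $F_d$ classifies the words by the number $j_i$ of rainbow coordinates in which they agree with $\mathbf c^i$, for $i=1,2,3$. ∎

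## III. Extremal Sets for Large Lengths

We now let $s\ge3$ be arbitrary. The *sunflower* $\Sigma_\ell$ consists of $s$ words with symbols $0$ and $1$ whose supports, called *petals*, are disjoint and have size $\ell$.

Let $\mathcal F$ be the family of $s$-subsets of $\mathbb Z_q^D$ with minimum distance at least $d$. Since $D>sr$, it contains $\Sigma_r$. We regard its members as subsets of $\mathbb Z_q^n$ by appending zeros. The *profile* of $S\in\mathcal F$ is the sequence
$$H_j(S)=|\{\mathbf v\in\mathbb Z_q^D : d_M(\mathbf v,S)=r+j\}|,\qquad j\ge0.$$
Splitting off the first $D$ coordinates gives
$$|I_t(S)|=\sum_{j\ge0}H_j(S)U_j,\qquad V_q(n,m)=\sum_{j\ge0}\binom Djk^jU_j,\qquad\text{where }U_j=V_q(n-D,m-j).\tag{6}$$

The following lemma refines the central word count of [1, Lemma 16] and makes it uniform in $t$.

**Lemma 5.** *Let $0\le j\le m$ and $n\ge n_j$. Every extremal set is equivalent to a member of $\mathcal F$ that has radius $r$ and maximizes $(H_0,\dots,H_j)$ lexicographically over $\mathcal F$.*

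*Proof.* Put $\Lambda=qD$. We first bound the profile. Take three words of $S\in\mathcal F$, and let $\boldsymbol\mu$ have in each coordinate a most frequent symbol of these three. Consider
$$\sum_{i=1}^3d(\mathbf v,\mathbf c^i)-\frac12\sum_{1\le i<i'\le3}d(\mathbf c^i,\mathbf c^{i'}).$$
A coordinate in which the three symbols are distinct contributes at least $1/2$. Any other coordinate contributes $0$ if $\mathbf v$ agrees with $\boldsymbol\mu$ in it, and at least $1$ otherwise. Hence $d_M(\mathbf v,S)=r+l$ implies $d(\mathbf v,\boldsymbol\mu)\le6(r+l)-3d\le6l+3$. It follows that
$$H_l(S)\le V_q(D,6l+3)\le\Lambda^{6l+3}.$$

Next, comparing consecutive terms of $V_q$ gives $U_{l+1}\le\theta U_l$, where
$$\theta=\frac m{k(n-D-m+1)}\le\tfrac23\Lambda^{-6j-9}.$$
Suppose that the profiles of $S,S'\in\mathcal F$ first differ at an index $i\le j$, and that $H_i(S)>H_i(S')$. By (6),
$$|I_t(S)|-|I_t(S')|\ge U_i\Bigl(1-\sum_{l>i}\Lambda^{6l+3}\theta^{\,l-i}\Bigr)=U_i\Bigl(1-\frac{\Lambda^{6i+9}\theta}{1-\Lambda^6\theta}\Bigr)>0.$$
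Since $H_0(\Sigma_r)\ge1$, this proves the lemma for extremal sets with at most $D$ active coordinates. Having radius $r$, such a set in fact has at most $sr<D$ active coordinates.

Finally, suppose that an extremal set has more than $D$ active coordinates. For each pair of its words, mark $d$ coordinates in which they differ. At most $D-1$ coordinates are marked. Make unmarked coordinates constant until exactly $D$ active ones remain. The minimum distance stays at least $d$, so the new set is extremal by Lemma 2. This contradicts the previous paragraph. ∎

Call $S\in\mathcal F$ *centered* if $S\subseteq B_r(\mathbf 0)$. By Lemma 5, every extremal set is equivalent to a centered one when $n\ge n_0$.

### A. Even Minimum Distance

We first compute the intersection for a sunflower. Suppose that $\mathbf v$ has $\alpha$ ones and $\beta$ other non-zero symbols in the $i$th petal of $\Sigma_\ell$. By (1), its distance to the $i$th word is $\ell+w(\mathbf v)-(2\alpha+\beta)$. Put
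$$Q_{\ell,g}(x)=\sum_{\substack{\alpha,\beta\ge0,\ \alpha+\beta\le\ell\\2\alpha+\beta\ge g}}\binom\ell{\alpha,\beta,\ell-\alpha-\beta}(q-2)^\beta x^{\alpha+\beta}.$$
All words of weight at most $m$ lie in $I_{\ell+m}(\Sigma_\ell)$. A word of weight $m+g$ lies in it exactly when $2\alpha+\beta\ge g$ in every petal. Hence the size of this intersection in $\mathbb Z_q^n$ is
$$\Phi_\ell(n)=V_q(n,m)+\sum_{g=1}^{2\ell}[x^{m+g}]\ Q_{\ell,g}(x)^s(1+kx)^{n-s\ell}.\tag{7}$$

For even $d$, the configuration that is optimal in the binary case [5] remains optimal.

**Theorem 6.** *If $d$ is even and $n\ge n_0$, then $\Sigma_r$ is the unique extremal set, and $N_t^q(s,d)=\Phi_r(n)$.*

*Proof.* Two words of a centered set have weights at most $r$ and distance at least $2r$. By (1), both have weight $r$ and their supports are disjoint. Thus every centered set is equivalent to $\Sigma_r$, and Lemma 5 applies. ∎

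**Remark 7.** For $s=3$, $q\ge4$, even $d$ and $t>3d/2$, Theorem 4 shows that $\Sigma_r=E_0$ is not extremal at the length $\lfloor t+(q-\frac52)(t-\frac{3d}2)\rfloor$. The linear dependence of the threshold on $t$ is therefore necessary. We have not optimized the factor $(qD)^9$.

### B. Odd Minimum Distance and at Most $q$ Balls

For the rest of Section III, let $d=2e+1$, so that $e\ge1$ and $r=e+1$. The supports in a centered set may now overlap.

A *line system* on a set of points is a family of nonempty subsets, called *lines*, with the following properties: each line has at most $k$ points, each point is on exactly $r$ lines, and two points are on at most one common line. One-point lines may be repeated, and the copies count as different lines. The next lemma adapts the familiar description of codes of constant weight $r$ and distance $2r-1$; see, for example, [8].

**Lemma 8.** *In a centered set, every word has weight $r$ (is long), except possibly one of weight $r-1$ (the short word). The support of the short word is disjoint from the other supports, and no two words have the same non-zero symbol in any coordinate. The nonempty sets*
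$$L_h=\{i : \mathbf c^i\text{ is long and }c^i_h\ne0\}$$
*form a line system on the long words. Conversely, every line system on $s$ or $s-1$ points arises from a centered set, which is unique up to equivalence.*

*Proof.* By (1), two words $\mathbf x,\mathbf y$ of the set satisfy
$$a(\mathbf x,\mathbf y)+b(\mathbf x,\mathbf y)\le w(\mathbf x)+w(\mathbf y)-(2r-1)\le1.$$
Since $0\le b\le a$ and there are $k$ non-zero symbols, the direct claims follow.

For the converse, take one coordinate for each line and give its points distinct non-zero symbols. If there are $s-1$ points, add a short word on $e$ new coordinates. This uses at most $sr<D$ coordinates, and the minimum distance is at least $d$ by (1). Different choices differ only by permutations of coordinates and symbols. ∎

Fix a centered set $S$ and a word $\mathbf v\in\mathbb Z_q^D$ of weight $w$. Put $b_i=b(\mathbf v,\mathbf c^i)$. Put $a_i=a(\mathbf v,\mathbf c^i)$ if $\mathbf c^i$ is long, and $a_i=a(\mathbf v,\mathbf c^i)+1$ if it is short. We call $g_i=a_i+b_i$ the *gain at $\mathbf c^i$*, $g=\min_ig_i$ the *gain* of $\mathbf v$, and $\varepsilon=w-g$ its *excess*. By (1),
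$$d(\mathbf v,\mathbf c^i)=r+w-g_i,\qquad d_M(\mathbf v,S)=r+\varepsilon.$$
Thus $H_j(S)$ counts the words of excess $j$. Lemma 8 gives $a_i+a_j\le w+1$ for $i\ne j$, and it shows that each coordinate of $\operatorname{supp}(\mathbf v)$ contributes to at most one $b_i$. Since $g_i+g_j\ge2(w-\varepsilon)$, we obtain
$$\sum_ib_i\le w,\qquad b_i+b_j\ge w-1-2\varepsilon\quad(i\ne j).\tag{8}$$

For $s\le q$, let $\Sigma^*$ be the sunflower $\Sigma_e$ with one rainbow coordinate added. All its pairwise distances equal $d$. The $q$ words that vanish outside the rainbow coordinate are within distance $r$ of all its words, so $H_0(\Sigma^*)\ge q$.

**Lemma 9.** *Let $s\ge4$. If a centered set $S$ has a non-zero word of excess $0$, then $s\le q$ and $S$ is equivalent to $\Sigma^*$.*

*Proof.* Applying (8) to two disjoint pairs gives $2(w-1)\le w$, so $w\le2$. If $w=2$, then at most one $b_i$ vanishes, and $\sum_ib_i\ge3>w$. Hence $w=g=1$.

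Every long word is therefore non-zero in the single coordinate of $\operatorname{supp}(\mathbf v)$. By Lemma 8, this coordinate is rainbow, and outside it the $s$ supports are disjoint and have size $e$. ∎

**Theorem 10.** *If $d=2e+1$, $4\le s\le q$ and $n\ge n_0$, then $\Sigma^*$ is the unique extremal set, and*
$$N_t^q(s,d)=q\,\Phi_e(n-1)+s\sum_{g=0}^{2e-1}[x^{m+1+g}]\ (Q_{e,g}-Q_{e,g+1})\,Q_{e,g+1}^{\,s-1}\,(1+kx)^{n-1-se}.$$

*Proof.* By Lemma 9, every centered set not equivalent to $\Sigma^*$ has $H_0=1$. Lemma 5 gives the first claim.

For the formula, delete the rainbow coordinate. A word of length $n-1$ has $q$ extensions in $I_t(\Sigma^*)$ if all its distances to the words of $\Sigma_e$ are at most $t-1=e+m$. It has one extension if one distance equals $t$ and the others are smaller, and it has none otherwise.

There are $\Phi_e(n-1)$ words of the first kind. A word of the second kind has weight $m+1+g$ for some $g\ge0$, with $2\alpha+\beta=g$ in one petal and $2\alpha+\beta\ge g+1$ in the others. These words give the second term. ∎

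We turn to three balls. In the following theorem, the extremal sets for $q\ne6$ are due to [1], and only the threshold is new for them. The values $N_t^q(3,d)$ are given by (4).

**Theorem 11.** *Let $s=3$ and let $d$ be odd.*

1. *If $n\ge n_0$, the unique extremal set is $E_3$ for $q<6$ and $E_1$ for $q>6$. For $q=6$ and $t=r$, both are extremal.*
2. *If $q=6$, $t>r$ and $n\ge n_1$, the unique extremal set is $E_3$ for $d\le9$ and $E_1$ for $d\ge11$.*

*Proof.* We use the following count from [1, Lemma 21 and the proofs of Theorems 25 and 26]. The triples $E_1$ and $E_3$ have radius $r$ and have $q$ and $6$ central words, respectively. Every other triple with minimum distance at least $d$ and radius $r$ has at most two central words. The first claim now follows from Lemma 5. For the second, it remains to compare $H_1(E_1)$ and $H_1(E_3)$ when $q=6$.

Regard both triples as subsets of $\mathbb Z_6^{3e+1}$, so that $E_1$ has no constant coordinate and $E_3$ has one. Let $M_p$ be the size of $I_{e+2}(E_p)$ in this space. Then $H_0(E_p)+H_1(E_p)=M_p+30(D-3e-1)$ for $p=1,3$, so we need the sign of $M_3-M_1$.

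The words that differ from the centers in the constant coordinate of $E_3$ contribute $5\cdot6=30$ to $M_3$. For the other words, let $\mathbf u$ be the restriction to the private coordinates. There the centers form $\Sigma_\ell$, with $\ell=e$ for $E_1$ and $\ell=e-1$ for $E_3$. Write the distances from $\mathbf u$ to the words of $\Sigma_\ell$ as $\ell+\xi_i$.

- For $E_1$, the word $\mathbf u$ has six extensions if all $\xi_i\le1$. It has one if a single $\xi_i$ equals $2$ and the others are at most $1$, and none otherwise.
- For $E_3$, its extensions correspond to the words of $\mathbb Z_6^3$ that agree with the $i$th center in at least $\xi_i$ rainbow coordinates for each $i$.

In both cases an extension requires $\xi_i+\xi_j\le3$ for $i\ne j$. A non-zero symbol of $\mathbf u$ in the first petal adds $(-1,1,1)$ to $\xi$ if it equals $1$, and $(0,1,1)$ if it is one of the other four. The other petals are symmetric. Hence $\xi_i+\xi_j$ is at least twice the weight of $\mathbf u$ in the remaining petal, so each petal contains at most one non-zero symbol. This leaves the following possibilities.

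| $\xi$, up to order | Number of $\mathbf u$ | Extensions for $E_1$ | Extensions for $E_3$ |
|---|---|---|---|
| $(0,0,0)$ | $1$ | 6 | 216 |
| $(-1,1,1)$ or $(0,1,1)$ | $15\ell$ | 6 | 30 |
| $(0,0,2)$ | $3\ell^2$ | 1 | 16 |
| $(0,1,2)$ | $24\ell^2$ | 1 | 3 |
| $(1,1,1)$ | $\ell^3$ | 6 | 6 |
| $(1,1,2)$ | $48\ell^2+12\ell^3$ | 1 | 0 |
| $(1,2,2)$ or $(2,2,2)$ | $112\ell^3$ | 0 | 0 |

Thus $M_1=18e^3+75e^2+90e+6$ and $M_3=6(e-1)^3+120(e-1)^2+450(e-1)+246$, so that
$$M_3-M_1=-12e^3+27e^2+138e-96.$$
For $e=1,2,3,4$, this equals $57$, $192$, $237$ and $120$. For $e\ge5$ it is negative, since then $27e^2+138e<12e^3$. ∎

### C. Odd Minimum Distance and More Than $q$ Balls

Let $s>q$, so that $\tau=\lceil(s-1)/k\rceil\ge2$. By Lemma 9, all centered sets have $H_0=1$, and central words no longer distinguish between them.

#### 1) The second asymptotic term

The following lemma locates the first entry of the profile that can depend on the set. Put
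$$\mathcal B=\{(3,4),(3,6),(4,5),(4,6),(4,8),(5,6),(5,10)\}.$$

**Lemma 12.** *Let $S$ be centered and $s>q$. Every word of gain $g\ge1$ has excess $\varepsilon\ge\tau-1$. If a word has $g\ge2$ and $\varepsilon=\tau-1$, then $(q,s)\in\mathcal B$.*

*Proof.* If $g=1$, the lines $L_h$ with $h\in\operatorname{supp}(\mathbf v)$ contain at least $s-1$ points in total. Hence $w\ge\tau$.

Assume now that $g\ge2$ and $\varepsilon\le\tau-1$. A coordinate of $\operatorname{supp}(\mathbf v)$ adds at most $k+1=q$ to the sum of the gains at the long words. If there is a short word, then $\operatorname{supp}(\mathbf v)$ meets its support, and such a coordinate adds nothing to that sum. Thus $gs\le qw$ without a short word, and $g(s-1)\le q(w-1)$ with one. Equivalently,
$$g(s-q)\le q\varepsilon\quad\text{(no short word)},\qquad g(s-1-q)\le q(\varepsilon-1)\quad\text{(short word)}.\tag{9}$$
Moreover, each long word has $b_i\ge1$ or $a_i\ge2$, and no pair of coordinates lies in two supports. So if $w'$ coordinates of $\operatorname{supp}(\mathbf v)$ lie in supports of long words, then
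$$\text{the number of long words is at most }w'+\binom{w'}2.\tag{10}$$

**Case 1: $\tau\ge3$.** We have $s-q\ge(\tau-2)k+1$. With a short word, (9) gives $2(\tau-2)k\le q(\tau-2)$, which is false since $k\ge2$. Without one, (9) gives
$$2(\tau-2)k+2\le g(s-q)\le q\varepsilon\le(k+1)(\tau-1).$$
The first expression minus the last is $(\tau-3)(k-1)$. Hence $\tau=3$ and equality holds throughout, so $g=\varepsilon=2$, $w=4$ and $s=2q$. By (10), $s\le10$. Thus $\varepsilon=\tau-1$ and $(q,s)\in\mathcal B$.

**Case 2: $\tau=2$.** Lemma 9 gives $\varepsilon=1$, so $w=g+1\ge3$. Suppose that $s\ge7$. Applying (8) to three disjoint pairs gives $3(w-3)\le w$, so $w\le4$. If $w=4$, then at most one $b_i$ vanishes, which contradicts $\sum_ib_i\le4$. If $w=3$, then (10) allows at most six long words, and at most three when there is a short word. This is again a contradiction.

Hence $q<s\le\min\{6,2q-1\}$. The pair $(q,s)=(3,5)$ violates both inequalities in (9), and the other pairs belong to $\mathcal B$. ∎

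Let $X(S)$ be the number of words with positive gain and excess $\tau-1$, and let $\kappa$ be its maximum over the centered sets. A *cover* of a line system is a set of $\tau$ lines that together contain every point. Let $\gamma$ be the maximum number of covers of a line system on $s-1$ points. Both $\kappa$ and $\gamma$ depend only on $q$, $s$ and $d$.

The first part of the next theorem concerns the range studied in [6], [7], and is included for completeness.

**Theorem 13.** *Let $d$ be odd, $s>q$ and $n\ge n_{\tau-1}$.*

1. *If $m<\tau-1$, then every centered set is extremal and $N_t^q(s,d)=V_q(n,m)$.*
2. *If $m\ge\tau-1$, then every extremal set is equivalent to a centered set with $X(S)=\kappa$, and*
$$N_t^q(s,d)=V_q(n,m)+\bigl(\kappa+O(m/n)\bigr)V_q(n,m-\tau+1).$$
*The implied constant depends only on $q$, $s$ and $d$, and the error term is zero when $m=\tau-1$.*
3. *We have $\kappa\ge k^\tau\gamma>0$. If $(q,s)\notin\mathcal B$, then $\kappa=k^\tau\gamma$.*

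*Proof.* Let $S$ be centered. By Lemma 12, the words of weight at most $\tau-1$ have gain $0$, and so do the words of excess less than $\tau-1$. Therefore
$$H_j(S)=\binom Djk^j\quad(j<\tau-1),\qquad H_{\tau-1}(S)=\binom D{\tau-1}k^{\tau-1}+X(S).$$
By (6),
$$\bigl|\,|I_t(S)|-V_q(n,m)-X(S)U_{\tau-1}\bigr|\le q^DU_\tau.$$
With $\theta=O(m/n)$ as in the proof of Lemma 5, we have $U_\tau\le\theta U_{\tau-1}$ and
$$U_{\tau-1}\le V_q(n,m-\tau+1)\le(1+k\theta)^DU_{\tau-1}.$$
Also $U_m=1$, and $U_j=0$ for $j>m$. The first two claims now follow from Lemma 5 with $j=\min\{m,\tau-1\}$.

Fewer than $\tau$ lines cannot contain $s-1$ points. Hence the words of gain $1$ counted by $X(S)$ are exactly the words whose support is a cover, and each cover gives $k^\tau$ of them. If $(q,s)\notin\mathcal B$, no other words are counted, by Lemma 12.

Deleting a point from a system on $s$ points, and discarding the lines that become empty, maps its covers injectively to covers of the smaller system. Indeed, no line of a cover can become empty, as $\tau$ lines are still needed. So the maximum number of covers over all centered sets is $\gamma$. Finally, $\gamma\ge1$, since we may partition $s-1$ points into $\tau$ lines and complete the system with one-point lines. ∎

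Let $\mathrm L(k)$ denote the maximum number of mutually orthogonal Latin squares of order $k$. A *net* of order $k$ with $c$ classes consists of $c$ partitions of $k^2$ points into lines of size $k$, such that lines from different partitions meet in exactly one point. For $c\ge2$, it is classical that such a net exists if and only if $c\le\mathrm L(k)+2$; see [9].

**Corollary 14.** *Let $d=2e+1$ and $s=\tau k+1$, where $2\le\tau\le k$. Then $\kappa=k^\tau$ if $\tau<k$, and $\kappa=k^k\min\{e+1,\mathrm L(k)+2\}$ if $\tau=k$. In particular, for $t=e+k$ and $n\ge n_{k-1}$,*
$$N_{e+k}^{q}(k^2+1,\,2e+1)=V_q(n,k-1)+k^k\min\{e+1,\ \mathrm L(k)+2\}.$$

*Proof.* No pair in $\mathcal B$ has $s-1$ divisible by $k$, so $\kappa=k^\tau\gamma$. A cover of $\tau k$ points is a partition into lines of size $k$.

Suppose that $\mathcal P$ and $\mathcal P'$ are distinct covers. A line of $\mathcal P'\setminus\mathcal P$ has $k$ points and meets each of the $\tau$ lines of $\mathcal P$ at most once. This is impossible if $\tau<k$, and then $\gamma=1$.

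If $\tau=k$, such a line meets every line of $\mathcal P$ exactly once. As the lines of $\mathcal P'$ are disjoint, the two covers then have no common line. Thus the covers are the classes of a net. There are at most $\mathrm L(k)+2$ of them, and also at most $r$, since each point is on $r$ lines. Conversely, a net with $\min\{r,\mathrm L(k)+2\}$ classes can be completed to a line system with one-point lines. The displayed formula is the case $m=\tau-1$ of Theorem 13. ∎

For $e\ge k$, the last term of the formula equals $k^k(k+1)$ if and only if a projective plane of order $k$ exists. As another instance, $N^{11}_{14}(101,9)-V_{11}(n,9)$ equals $5\cdot10^{10}$ for large $n$ if three mutually orthogonal Latin squares of order $10$ exist, and $4\cdot10^{10}$ otherwise. Their existence is a long-standing open problem [10]. An explicit evaluation of $N_t^q(s,d)$ for all $s>q$ would have to decide these questions.

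#### 2) The ternary alphabet

For $q=3$, the two-point lines of a line system form a simple graph $\Gamma$ with maximum degree at most $r$, and this graph determines the system. Let $S(\Gamma)$ be the corresponding centered set. It contains a short word if $\Gamma$ has $s-1$ vertices, and none if $\Gamma$ has $s$ vertices.

We use the Kahn–Lovász inequality as stated in [11, Theorem 1.1]. A graph without isolated vertices has at most $\prod_v((\deg v)!)^{1/(2\deg v)}$ perfect matchings, with equality exactly for disjoint unions of balanced complete bipartite graphs.

**Theorem 15.** *Let $q=3$, $s\ge4$, $d=2e+1$ and $n\ge n_{\tau-1}$.*

1. *If $d+1$ divides $s-1$, then $S(\Gamma)$ is extremal for the disjoint union $\Gamma$ of $(s-1)/(2r)$ copies of $K_{r,r}$.*
2. *If $d\ge2s-5$ and $(s,d)\ne(4,5)$, then $S(K_{s-1})$ is extremal. If $(s,d)=(4,5)$, then $S(K_4)$ is extremal.*

*Proof.* By Theorem 13, we may assume that $m\ge\tau-1$, and then a centered extremal set maximizes $X$. If $s$ is odd, then $(3,s)\notin\mathcal B$. In this case graphs on $s$ vertices have $X=0$, while for graphs on $s-1$ vertices $X$ is $2^\tau$ times the number of perfect matchings. Since $(j!)^{1/j}$ is strictly increasing, the graph in the first claim is the unique maximizer of $X$. This proves the first claim.

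For the second claim, note that $r\ge s-2$. Joining two non-adjacent vertices of degree less than $r$ is a folding. By Lemma 2, some extremal set therefore comes from a graph that is edge-maximal subject to the degree bound. On $s-1$ vertices, the only such graph is $K_{s-1}$. It remains to compare it with the edge-maximal graphs $\Gamma$ on $s$ vertices, and by the previous paragraph we may assume that $s$ is even.

A cover of $K_{s-1}$ consists of a one-point line or a two-edge path, together with a perfect matching of the remaining vertices. The number of covers is thus
$$(s-1)(r-s+2)(s-3)!!+(s-1)\tfrac{s-2}2(s-3)!!=(r-\tfrac s2+1)(s-1)!!.$$
The graph $\Gamma$ has at most $(s-1)!!$ covers. As $r-s/2+1\ge2$ for $s\ge6$, this settles $s\ge8$, where $(3,s)\notin\mathcal B$.

For $s=4$ and $s=6$, words of gain at least $2$ must also be counted. A non-zero symbol on an edge adds $2$ to the gain at one end and $1$ at the other, and the choice of the symbol decides which end receives $2$. A non-zero symbol on a one-point line adds $2$ or $1$.

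**Case 1: $s=6$.** We have $X(S(K_5))\ge8\cdot30=240$. By the proof of Lemma 12, a word of gain at least $2$ counted by $X(S(\Gamma))$ has weight $4$. Its gains sum to at most $12$, so its support consists of four edges and every gain equals $2$. Each of these edges then joins a vertex of degree one in the support to a vertex of degree two. Hence the support consists of two disjoint two-edge paths, and it determines the symbols. There are at most $10\cdot3\cdot3=90$ such supports, so $X(S(\Gamma))\le8\cdot15+90=210<240$.

**Case 2: $s=4$.** Here we count the words with $g\ge1$ and $w=g+1$. In $S(K_3)$, the $3e$ covers give $12e$ words. For $g\ge2$, equality holds in (9). The support thus consists of one coordinate of the short word and $g$ edges, and each long word has gain exactly $g$. There are $3\cdot2e$ such words for $g=2$ and $2\cdot e$ for $g=3$. Hence $X(S(K_3))=20e$.

In $S(\Gamma)$, inequality (9) gives $g\le3$. The four gains must sum to at least $4g$, which leaves the following supports.

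| $g$ | Support | Words per support |
|---|---|---|
| 1 | perfect matching | 4 |
| 2 | three-edge star | 1 |
| 2 | three-edge path | 2 |
| 2 | two-edge path and a one-point line at the fourth vertex | 1 |
| 3 | $4$-cycle | 2 |

If $e=1$, then $\Gamma$ is a $4$-cycle or a triangle with an isolated vertex. These give $X=18$ and $X=6$, both less than $20$. If $e\ge2$, then $\Gamma=K_4$ and
$$X(S(K_4))=12+4+24+12(e-2)+6=12e+22.$$
This exceeds $20e$ for $e=2$ and is less than $20e$ for $e\ge3$. ∎

Together, Theorems 6, 10 and 15 give an extremal set of four words for all $q\ge3$, $d\ge2$ and $n\ge n_1$. The value $N_t^q(4,d)$ then follows from (2).

## IV. Conclusion

We reduced the maximum intersection of three $q$-ary balls to a comparison of equidistant triples at every length. Above a threshold linear in the radius, we settled the case $q=6$ left open in [1], and we determined the extremal sets whenever $d$ is even or $s\le q$. For odd $d$ and $s>q$, we obtained the second asymptotic term, and extremal sets in two ternary families.

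Three questions remain. For three balls and lengths not covered by Theorems 4, 6 and 11, we have no closed form for the best $p$ in Theorem 3. The dependence of our thresholds on $q$, $s$ and $d$ is probably far from optimal. Finally, we have not determined the exact maximum for odd $d$ and $s>q$ in general. By Corollary 14, doing so would determine the maximum number of mutually orthogonal Latin squares of every order.
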